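\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\it}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Bl}{B_{\rm lev}}
\newcommand{\Bd}{B_{\rm dif}}
\renewcommand{\hat}{\widehat}

\title{\bf Sharp Shrinkage Bounds and Exact Tail Behavior\\ of Functional Horseshoe Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Horseshoe priors on differences are widely used to estimate trends that contain abrupt changes. However, their known robustness guarantee is weak: when one first difference diverges and everything else is fixed, it is shrunk by a vanishing fraction of its size. In this work, we determine the largest shrinkage of the fitted curves over all datasets. For $T$ curves, $L$ basis functions, differences of any order $k+1$ and a half-Cauchy global parameter, the largest distance at a single time between the posterior mean and the least squares fit is
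$\sigma[\{(k+2)(2k+3)+L(k+1)^2\}\log T]^{1/2}+o(\sigma)$.
For a fixed global parameter we obtain a sharp formula that stays bounded as $T$ grows. Heterogeneous sampling points are allowed, and the upper bound extends to an unknown error variance. We also find the limit of the shrinkage of a diverging jump, with its first-order correction. The limit is nonzero for almost all data, so tail robustness in the classical sense fails.
\end{abstract}

\section{Introduction}

A smoother for functional time series should remove noise without erasing structural changes. A common Bayesian solution is to place the horseshoe prior of Carvalho et al.\ (2010) on differences of the trend (Faulkner and Minin, 2018; Kowal et al., 2019). Wakayama and Sugasawa (2024) brought this approach to functional data under the name of functional horseshoe smoothing (FHS). A basic question is how much of a real signal such a method can remove.

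For independent observations the answer is well understood. The horseshoe estimator is tail robust, meaning that its distance from the observation tends to zero as the observation diverges (Carvalho et al., 2010). Recent work includes a first-order expansion (Bhadra and Polson, 2026) and results for spherically symmetric multivariate priors (He and Wand, 2024; Kulkarni et al., 2026). The estimator also has the bounded shrinkage property of Johnstone and Silverman (2004). For a small global parameter $\tau$, it moves no observation by more than about $\sigma\{2\log(1/\tau)\}^{1/2}$ (van der Pas et al., 2014).

Priors on differences are harder to study, because the observed differences are correlated. Following Okano et al.\ (2022), who treated isotonic regression, Wakayama and Sugasawa (2024, Proposition~2) proved \emph{weak} tail robustness of FHS. When one first difference diverges, with the other differences and both scale parameters fixed, its relative shrinkage tends to zero. Their proof gives boundedness along this limit, with no control of the dependence on the other data, on $T$ or on $\tau$. Whether the shrinkage itself vanishes was left undecided. We know of no stronger published statement for this model. The signal preservation result of Mascaretti and Kowal (2026, Theorem~4) concerns an undifferenced trend, and the theory of Song and Cheng (2020) and Banerjee (2022) concerns posterior contraction under sparse differences.

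In this work, we give bounds that hold for every dataset, every series length and every order of differences. For the fitted curves we prove matching lower bounds at all orders. For the differences we do so in the setting of Wakayama and Sugasawa. The constants involve the dimension $L$, because accepting a signal separates two long stretches of the trend, which is costly for the marginal likelihood. We then use these bounds to settle the question of tail robustness.

Section~\ref{sec:model} describes the model. Section~\ref{sec:theory} states the results, and Section~\ref{sec:dis} discusses their scope. The proofs are in the appendices.

\section{Functional Horseshoe Smoothing}\label{sec:model}

\subsection{Settings and models}

Let $y_t\in\R^{n_t}$ collect the observations on the $t$th curve. Let $\Phi_t$ be the $n_t\times L$ matrix of basis functions evaluated at its sampling points. The model is
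\[
y_t=\Phi_tb_t+\varepsilon_t,\qquad \varepsilon_t\sim N(0,\sigma^2I_{n_t})\ \text{independently},\qquad t=1,\dots,T.
\]
Fix $k\ge0$, put $q=k+1$ and $N=T-q$, and assume $N\ge2$. Write $G_t=\Phi_t^\top\Phi_t$. FHS assigns conditionally independent priors to the differences $\delta_t=\sum_{i=0}^q(-1)^i\binom qi b_{t+i}$:
\[
\delta_t\mid\lambda_t,\tau,\sigma\sim N(0,\sigma^2\tau^2\lambda_t^2G_t^{-1}),\qquad \lambda_t\sim C^+(0,1),\qquad t=1,\dots,N.
\]
As in the joint posterior of Wakayama and Sugasawa, the remaining $qL$ directions of $(b_1,\dots,b_T)$ have a flat prior. We assume that each $G_t$ is invertible and that, for some $\rho\ge1$,
\[
G_s\preceq\rho\,G_t\qquad\text{for all }s,t.
\]
Homogeneously observed data have $\rho=1$. Throughout, $c$ and $C$ are positive constants that depend only on $(k,L,\rho)$ and may change from line to line. The same applies to the constants in $O(\cdot)$.

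\subsection{Measures of shrinkage}

Let $\hat b_t=G_t^{-1}\Phi_t^\top y_t$ be the least squares estimate from the $t$th curve. Let $\hat\delta_t$ be the differences of these estimates, and put $z_t=\Phi_t\hat\delta_t$. For $k=0$ and a common $\Phi_t=\Phi$, the vector $z_t$ is the projection of $y_t-y_{t+1}$ on the column space of $\Phi$, which is the part that $\Phi\delta_t$ can reproduce. Weak tail robustness is the statement
\begin{equation}\label{weak}
\|\E[\Phi_t\delta_t\mid y]-z_t\|/\|z_t\|\to0\qquad\text{as }\|z_t\|\to\infty\text{ with }z_s,\ s\ne t,\text{ fixed}.
\end{equation}
We always use the exact posterior, so the correlation between neighboring $z_t$ is retained. For fixed $\sigma$, define the worst-case squared shrinkage of the levels and of the differences by
\[
\Bl=\sup_y\max_{t\le T}\frac{\|\E[\Phi_tb_t\mid y]-\Phi_t\hat b_t\|^2}{\sigma^2},\qquad
\Bd=\sup_y\max_{t\le N}\frac{\|\E[\Phi_t\delta_t\mid y]-z_t\|^2}{\sigma^2}.
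\]
The suprema allow any number of jumps, of any sizes and at any positions.

\section{Theoretical properties of the model}\label{sec:theory}

We first fix $\tau$ and $\sigma$, then give them priors, and finally return to a single diverging jump. All four propositions are proved in Appendix~2.

\subsection{Fixed global parameter}

Put $\bar\tau=\min(\tau,1)$ and $\ell_\tau=2+\log(1/\bar\tau)$. For an integer $p\ge1$ define
\[
h=\min\{T,\ \bar\tau^{-2/(2q+1)}\},\qquad
\Lambda_p(\tau)=2(q+p)\log(1/\bar\tau)+Lq^2\log h.
\]

\begin{proposition}\label{prop:fixed}
Let $\tau$ and $\sigma$ be fixed.
\begin{itemize}
\item[(i)] For all $T$ and $\tau$,
\[
\Bl\le\Lambda_1(\tau)+C\log\ell_\tau,\qquad
\Bd\le\rho\binom{2q}{q}\Lambda_{q+1}(\tau)+C\log\ell_\tau.
\]
\item[(ii)] If $T\ge\log(1/\bar\tau)$, then $\Bl\ge\Lambda_1(\tau)-C\log\ell_\tau$. If in addition $k=0$ and $\rho=1$, then $\Bd\ge2\Lambda_2(\tau)-C\log\ell_\tau$.
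\end{itemize}
\end{proposition}

By (i), the numerator in \eqref{weak} is at most $C\sigma\ell_\tau^{1/2}$, whatever the data and however long the series. Both lower bounds in (ii) match (i). For example, if $\tau\to0$ and $T\ge\tau^{-2/(2k+3)}$, then
\[
\Bl=2\left\{k+2+\frac{L(k+1)^2}{2k+3}\right\}\log\frac1\tau+O\left(\log\log\frac1\tau\right).
\]
In the same regime with $k=0$ and $\rho=1$, the leading term of $\Bd$ is $(12+4L/3)\log(1/\tau)$.

The two terms of $\Lambda_1$ have different origins. To follow one outlying curve, the posterior must make $q+1$ local scales large, which has prior probability of order $\tau^{q+1}$. Doing so also frees the polynomial pieces on the two sides from agreeing with each other. These pieces have effective length $h$, and separating them costs a factor $h^{-Lq^2/2}$ in the marginal likelihood.

\subsection{Unknown global parameter and error variance}

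A half-Cauchy prior allows $\tau$ to be arbitrarily small, whereas the bounds above diverge as $\tau\to0$. The next result shows that, in the worst case, this prior acts like the fixed value $\tau_T=T^{-q-1/2}$.

\begin{proposition}\label{prop:random}
Let $\tau\sim C^+(0,1)$ and let $\sigma$ be fixed. Then
\[
\Bl=\kappa\log T+O(\log\log T),\qquad \kappa=(k+2)(2k+3)+L(k+1)^2,
\]
and $\Bd\le\rho\binom{2q}q\{(2q+1)^2+Lq^2\}\log T+C\log\log T$. If $k=0$ and $\rho=1$, then
\[
\Bd=(2L+18)\log T+O(\log\log T).
\]
\end{proposition}

After taking square roots, the error terms tend to zero. For the scalar horseshoe trend filter ($L=1$), the largest distance between the posterior mean and an observation is therefore $\sigma\{\sqrt{7\log T}+o(1)\}$ with first differences. With second differences it is $\sigma\{\sqrt{19\log T}+o(1)\}$.

For the complete hierarchy of FHS, put $\nu=\sum_t(n_t-L)$ and ${\rm RSS}=\sum_t\|y_t-\Phi_t\hat b_t\|^2$.

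\begin{proposition}\label{prop:sigma}
Let $\tau\sim C^+(0,1)$ and $\sigma^2\sim{\rm IG}(a_\sigma,b_\sigma)$. There is $C_0=C_0(k,L,\rho)$ such that, if $\nu>C_0T$, then for every $y$,
\[
\max_t\|\E[\Phi_tb_t\mid y]-\Phi_t\hat b_t\|^2\le\frac{{\rm RSS}+2b_\sigma}{\nu-C_0T}\,(\kappa\log T+C\log\log T).
\]
\end{proposition}

The condition asks only that the average number of points per curve exceed a constant. The right-hand side does not depend on $\hat b_1,\dots,\hat b_T$, so it is unaffected by jumps in the fitted curves.

\subsection{A diverging jump}

Fix $t\le N$. Let $\Pi^\circ$ be the posterior obtained by replacing the prior of $\delta_t$ with a flat prior. For $k=0$, this amounts to smoothing $y_1,\dots,y_t$ and $y_{t+1},\dots,y_T$ separately. Let $\beta_t$ and $V_t$ be the mean and covariance matrix of $\Phi_t\delta_t-z_t$ under $\Pi^\circ$.

\begin{proposition}\label{prop:limit}
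Let $\tau\le1$ and $\sigma$ be fixed. Then $\beta_t$ and $V_t$ depend on the data only through $\hat\delta_{-t}=(\hat\delta_s)_{s\ne t}$, and $\|\beta_t\|^2+{\rm tr}\,V_t\le C\sigma^2\ell_\tau$.
\begin{itemize}
\item[(i)] For every $T$ and every $y$ with $z_t\ne0$,
\[
\left\|\E[\Phi_t\delta_t\mid y]-z_t-\beta_t+(L+1)\frac{V_tz_t}{\|z_t\|^2}\right\|\le\frac{C\sigma^3\ell_\tau^{3/2}}{\|z_t\|^2}.
\]
\item[(ii)] $\beta_t\ne0$ for Lebesgue almost every $\hat\delta_{-t}$.
\end{itemize}
\end{proposition}

Thus tail robustness in the sense of Carvalho et al.\ (2010) holds exactly when $\beta_t=0$, which happens only on a null set. The remaining shrinkage comes from smoothing the neighboring differences. The effect of the prior on the jump itself disappears at rate $1/\|z_t\|$, uniformly in $T$ and in all the other data. That a heavy-tailed source of information is discarded under conflict is a classical idea (Dawid, 1973; O'Hagan, 1979). Part (i) is a uniform and quantitative form of it.

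\section{Discussion}\label{sec:dis}

We replaced weak tail robustness by explicit bounds that hold for all data, and identified what happens to a diverging jump. Taking $\Phi_t=I_L$ gives the same results for ordinary multivariate time series.

Some questions remain open. We have not determined the leading constant of $\Bd$ when $k\ge1$ or $\rho>1$, and Proposition~\ref{prop:sigma} is only an upper bound. The error terms treat $L$ as fixed and may be large when $L$ is large. Finally, the lower bounds use a spike on an exactly flat background, so they describe the worst case and need not describe typical noisy data.

\vspace{8mm}
\begin{center}{\large\bf Appendices}\end{center}

\section*{Appendix 1: Detailed forms of the posterior and auxiliary facts}

By rescaling the data and changing the basis, we take $G_1=I_L$ and, unless stated otherwise, $\sigma=1$. Then $\rho^{-1}I_L\preceq G_t\preceq\rho I_L$. Write $\|a\|_t^2=a^\top G_ta$. Put $v_j=\tau\lambda_j$, which has density $p_\tau(x)=2\tau/\{\pi(\tau^2+x^2)\}$. We write $P_\tau$ for this law and for its products.

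Let $D$ be the $N\times T$ matrix with $(Df)_j=\sum_i(-1)^i\binom qif_{j+i}$. With $\nabla f(s)=f(s)-f(s-1)$, we have $(Df)_j=(-1)^q\nabla^qf(j+q)$. Also $D^\top\gamma=\nabla^q\gamma$ when $\gamma\in\R^N$ is extended by zeros. Let $e_j$ denote unit vectors, and set $\Delta=D\otimes I_L$, $G={\rm blockdiag}(G_t)$ and $\Gamma_j=e_je_j^\top\otimes G_j^{-1}$. For $v\in[0,\infty)^N$ define the positive definite matrices
\[
A_v=\Delta G^{-1}\Delta^\top+\sum_jv_j^2\Gamma_j,\qquad M_v=DD^\top+{\rm diag}(v_j^2).
\]
They satisfy $\rho^{-1}M_v\otimes I_L\preceq A_v\preceq\rho M_v\otimes I_L$.

\medskip\noindent\textbf{Gaussian formulas.}
The marginal likelihood of $v$ is proportional to $\cL(v)=\det(A_v)^{-1/2}e^{-\cQ(v)/2}$, where
\begin{equation}\label{Q}
\cQ(v)=\hat\delta^\top A_v^{-1}\hat\delta=\min_b\Big\{\sum_t\|\hat b_t-b_t\|_t^2+\sum_j\frac{\|(\Delta b)_j\|_j^2}{v_j^2}\Big\}.
\end{equation}
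In particular, $\cQ$ is nonincreasing in each $v_j$. Given $v$, the posterior of $b$ is Gaussian with covariance at most $G^{-1}$. Its mean is the minimizer in \eqref{Q}, namely $\hat b-r(v)$ with $r(v)=G^{-1}\Delta^\top A_v^{-1}\hat\delta$. Note that $\hat b^\top Gr(v)=\cQ(v)$. Completing squares gives
\begin{align}
a^\top M_v^{-1}a&=\min\Big\{\|f\|^2+\sum_jd_j^2/v_j^2:\ Df+d=a\Big\},\label{primal}\\
F(v):=\hat b^\top G\hat b-\cQ(v)&=\min_g\Big\{\|G^{-1/2}(G\hat b-\Delta^\top g)\|^2+\sum_jv_j^2g_j^\top G_j^{-1}g_j\Big\}.\label{dual}
\end{align}
In \eqref{primal}, an index with $v_j=0$ has $d_j=0$ and contributes nothing.

Let $v^J$ be $v$ with its coordinates in $J$ set to zero. Suppose that $v'_j=v_j$ off $J$ and $v_j'^2\le v_j^2+x^2$ on $J$. The matrix determinant lemma and $A_v^{-1}\preceq\rho M_{v^J}^{-1}\otimes I_L$ give
\begin{equation}\label{det}
\det A_{v'}\le\det A_v\cdot\det\{I+\rho^2x^2(M_{v^J}^{-1})_{JJ}\}^L.
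\end{equation}

\medskip\noindent\textbf{The FKG inequality.}
We use the following result (Fortuin et al., 1971; Karlin and Rinott, 1980). Let $f$ be a positive smooth probability density on $(0,\infty)^N$ with $\partial_i\partial_j\log f\ge0$ for all $i\ne j$. Then any two bounded coordinatewise nondecreasing functions have nonnegative covariance under $f$. The result applies to $P_\tau$. It also applies to the posterior of $v$ at $\hat b=0$,
\[
\mu_\tau(dv)=W(\tau)^{-1}\det(A_v)^{-1/2}P_\tau(dv),\qquad W(\tau)=\int\det(A_v)^{-1/2}dP_\tau,
\]
because $\partial_i\partial_j\log\det A_v=-4v_iv_j{\rm tr}(A_v^{-1}\Gamma_iA_v^{-1}\Gamma_j)\le0$ for $i\neq j$.

\medskip\noindent\textbf{Half-Cauchy estimates.}
For $x>0$ and $n\ge2$, under the prior,
\begin{gather}
P_\tau[2x,3x]\ge c\min(1,\tau/x)P_\tau[0,x],\label{H1}\\
\Pr\Big(\sum_{j\le n}\lambda_j^2\le16n^2\Big)\ge\frac12,\qquad
\E\Big[1\big/\max_{j\le n}\lambda_j\Big]\le\frac2{n-1}.\label{H2}
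\end{gather}
For \eqref{H1}, use $p_\tau(3x)\ge c\tau/x^2$ if $\tau\le x$, and $p_\tau(3x)\ge p_\tau(0)/10$ otherwise. For the first part of \eqref{H2}, use $\Pr(\max_j\lambda_j>4n)\le1/4$, the bound $\E[\lambda_j^2;\lambda_j\le4n]\le4n$ and Markov's inequality. For the second, integrate the $n$th power of $\Pr(1/\lambda_j>x)\le(1+x/2)^{-1}$.

\medskip\noindent\textbf{Two functions.}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. On the integers, let $\psi(s)=\binom{s+q-1}{q-1}1_{\{s\ge0\}}$. This is the truncated power of discrete spline theory (see Tibshirani, 2022). It agrees with a polynomial of degree $q-1$ on $\{s>-q\}$, and
\begin{equation}\label{psi}
\nabla^q\psi(s)=1_{\{s=0\}},\qquad |\nabla^i\psi(s)|\le C(1+|s|)^{q-1-i}\quad(0\le i<q).
\end{equation}

\section*{Appendix 2: Proof of the propositions}

The upper bounds rest on three lemmas. Fix a time $t\le T$. Call a positive integer $m$ \emph{anchored} for $v$ if $t+2qm>N$, or if each of the intervals
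\[
(t+(2l-1)m,\ t+2lm],\qquad l=1,\dots,q,
\]
contains an index $j_l$ with $v_{j_l}\ge m^{1/2-q}$. This property depends only on the $v_j$ with $j>t+m$.

\begin{lemma}\label{lem:anchor}
Let $m$ be anchored for $v$. Then $(M_v^{-1})_{jj}\le Cm^{2q-1}$ for $j\in[t-2q,t+m]\cap[1,N]$. Moreover, $\det\{I+(M_v^{-1})_{JJ}\}\le Cm^{q^2}$ for every set $J\subset[t-2q,t]\cap[1,N]$ of consecutive indices.
\end{lemma}

\begin{proof}
Let $0\le i\le2q$, and let $j_0,\dots,j_0+i$ lie in $[t-2q,t+m]\cap[1,N]$. Put $a=a^{(i)}=\sum_{l=0}^i(-1)^l\binom ile_{j_0+l}$. We claim that
\begin{equation}\label{claim}
a^\top M_v^{-1}a\le Cm^{\max(2q-2i-1,\,0)}.
\end{equation}
The functions $f_j(s)=(-1)^q\psi(s-j-q)$ vanish for $s\le j$ and satisfy $Df_j=e_j$. Hence $f^*=\sum_ja_jf_j=\nabla^if_{j_0}$ satisfies $Df^*=a$. If $i\ge q$, then $\|f^*\|^2\le C$ by \eqref{psi}. If $i<q$ and $t+2qm>N$, then $T-j_0\le Cm$, so $\|f^*\|^2\le Cm^{2q-2i-1}$. In both cases \eqref{primal} gives the claim.

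In the remaining case, let $\varphi_1,\dots,\varphi_q$ be the Lagrange polynomials for the nodes $j_1,\dots,j_q$. Put $d_{j_l}=\sum_ja_j\varphi_l(j)$, and $d_j=0$ elsewhere. The nodes are at least $m$ apart and within $Cm$ of $j_0$. Since $d_{j_l}$ is an $i$th difference of $\varphi_l$, we get $|d_{j_l}|\le Cm^{-i}$. The function $f=f^*-\sum_ld_{j_l}f_{j_l}$ satisfies $Df+d=a$ and vanishes for $s\le j_0$. It also vanishes for $s>j_q$, because $f_j(s)$ is a polynomial of degree $q-1$ in $j$ on $\{j<s\}$. At the other $O(m)$ points, $|f|\le Cm^{q-1-i}$. Thus both terms in \eqref{primal} are $O(m^{2q-2i-1})$, which proves \eqref{claim}.

The first assertion is the case $i=0$. For the second, take $j_0=\min J$. The vectors $a^{(0)},\dots,a^{(|J|-1)}$ form a triangular basis of $\R^J$ with determinant $\pm1$. Apply Hadamard's inequality in this basis and use $\sum_{i<q}(2q-2i-1)=q^2$.
\end{proof}

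Let $m_i=(2q)^i\lceil h\rceil$ for $i\ge0$, and let $m_*$ be the smallest anchored $m_i$. The next lemma shows that $m_*$ is of order $h$ under the posterior, whatever the data.

\begin{lemma}\label{lem:near}
For fixed $\tau$ and every $y$, $\Pr(m_*=m_{i+1}\mid y)\le q\exp(-c2^i)$. Consequently,
\[
\E[\log m_*\mid y]\le\log h+C,\qquad \E[m_*^{Lq^2/2}\mid y]\le Ch^{Lq^2/2}.
\]
\end{lemma}

\begin{proof}
Write $m=m_i$ and $x=m^{1/2-q}$. We may assume $t+2qm\le N$, since otherwise the event is empty. Then $h<T$, and so $\min(m,\tau m^{q+1/2})\ge2^i$.

Take $j\in(t+m,t+m_{i+1}]$ and fix all the other scales, in such a way that $m_{i+1}$ is anchored. Lemma~\ref{lem:anchor} gives $(M_{v^{\{j\}}}^{-1})_{jj}\le C/x^2$. By \eqref{det}, moving $v_j$ from a point of $[0,x]$ to a point of $[2x,3x]$ multiplies $\det A_v$ by at most $C$. The move does not increase $\cQ$, so it multiplies $\cL$ by at least $c$. By \eqref{H1},
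\[
\Pr(v_j\ge x\mid v_{-j},y)\ge c\min(1,\tau/x).
\]
Each of the $q$ intervals belonging to $m$ has $m$ indices. Condition on $m_{i+1}$ being anchored, and then successively on these indices. The probability that a given interval has no scale of size at least $x$ is at most $\exp\{-cm\min(1,\tau/x)\}\le\exp(-c2^i)$. A union bound proves the first assertion, and summation over $i$ proves the others.
\end{proof}

For a set $\cI$ of times, let $S_\cI(v)=\sum_{s\in\cI}\|r_s(v)\|_s^2$. Let $J$ be the set of $j$ such that $\delta_j$ involves some $b_s$ with $s\in\cI$. Put $H_J=\det\{I+(M_{v^J}^{-1})_{JJ}\}$ and $C_1=4^q\rho^2$.

\begin{lemma}\label{lem:move}
Let $R\ge1$. Suppose that $\tau'=\tau$, or that $\tau\le1\le\tau'\le2$. For every $y$ and every value of the scales outside $J$,
\[
\int e^{(1-C_1/R^2)S_\cI/2}\cL\,P_\tau(dv_J)\le\left\{\frac{CR^{L+1}}{\min(\tau',1)}\right\}^{|J|}H_J^{L/2}\int\cL\,P_{\tau'}(dv_J).
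\]
\end{lemma}

\begin{proof}
Split the integral according to $J_0=\{j\in J:v_j<R\}$. Define $v'$ by choosing any $v'_j\in[2R,3R]$ on $J_0$, setting $v'_j=2v_j$ on $J\setminus J_0$, and keeping the other scales. Then $v_j'^2\ge v_j^2+R^2$ on $J$.

To bound $\cQ(v')$, take the minimizer for $\cQ(v)$ in \eqref{Q} and replace its components in $\cI$ by $\hat b_s$. The first sum decreases by $S_\cI(v)$. Only the differences in $J$ change, say from $\bar\delta_j$ to $\bar\delta_j+d_j$, and $\sum_j\|d_j\|_j^2\le C_1S_\cI(v)$. By the Cauchy--Schwarz inequality,
\[
\frac{\|\bar\delta_j+d_j\|_j^2}{v_j^2+R^2}\le\frac{\|\bar\delta_j\|_j^2}{v_j^2}+\frac{\|d_j\|_j^2}{R^2}.
\]
Hence $\cQ(v')\le\cQ(v)-(1-C_1/R^2)S_\cI(v)$.

Doubling one scale multiplies $\det A_v$ by at most $4^L$, since $\Gamma_j$ has rank $L$. By \eqref{det}, the changes on $J_0$ multiply it by at most $(9\rho^2R^2)^{L|J|}H_J^L$. Therefore
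\begin{equation}\label{pointwise}
e^{(1-C_1/R^2)S_\cI(v)/2}\cL(v)\le(CR^L)^{|J|}H_J^{L/2}\cL(v').
\end{equation}
Under either assumption on $\tau'$, we have
\[
p_\tau(x)\le8p_{\tau'}(2x)\quad(x\ge R),\qquad P_\tau[0,R]\le\frac{CR}{\min(\tau',1)}P_{\tau'}[2R,3R].
\]
Average \eqref{pointwise} over $v'_j$, $j\in J_0$, using $P_{\tau'}$ conditioned on $[2R,3R]$. Then integrate over the region of $v_J$ belonging to $J_0$, substituting $v'_j=2v_j$ on $J\setminus J_0$. The last display gives the asserted bound for this region. Summing over the $2^{|J|}$ regions completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed} (i)]
Let $\cI=\{t-p+1,\dots,t\}$ with $1\le p\le q+1$. Then $J$ consists of at most $q+p$ consecutive indices in $[t-2q,t]$. The variable $m_*$ does not depend on $v_J$, and $H_J\le Cm_*^{q^2}$ by Lemma~\ref{lem:anchor}. Apply Lemma~\ref{lem:move} with $\tau'=\tau$, divide by $m_*^{Lq^2/2}$, and integrate over the other scales. This gives
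\begin{equation}\label{exp}
\E\big[e^{(1-C_1/R^2)S_\cI/2}\,m_*^{-Lq^2/2}\mid y\big]\le CR^C\bar\tau^{-(q+p)}.
\end{equation}
Take $R^2=2C_1\ell_\tau$. Jensen's inequality and Lemma~\ref{lem:near} give $\{1-1/(2\ell_\tau)\}\E[S_\cI\mid y]\le\Lambda_p(\tau)+C\log\ell_\tau$. Since $\Lambda_p(\tau)\le C\ell_\tau$, we obtain
\begin{equation}\label{upper}
\E[S_\cI\mid y]\le\Lambda_p(\tau)+C\log\ell_\tau.
\end{equation}
The case $p=1$ bounds $\Bl$. The case $p=q+1$ bounds $\Bd$, because $\|(\Delta r)_j\|_j^2\le\rho\binom{2q}qS_{\{j,\dots,j+q\}}$ by the Cauchy--Schwarz inequality.
\end{proof}

For later use, take $R^2=2C_1$ in \eqref{exp}. The Cauchy--Schwarz inequality and Lemma~\ref{lem:near} give $\E[e^{S_\cI/8}\mid y]\le e^{C\ell_\tau}$. Hence, for the same sets $\cI$,
\begin{equation}\label{third}
\E[S_\cI^{3/2}\mid y]\le C\ell_\tau^{3/2}.
\end{equation}

The lower bounds need two more lemmas. Let $t=\lfloor N/2\rfloor$ and $2q\le w\le N/4$. Define the set of large scales near $t$ by
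\[
K=K(v)=\{j:\ |j-t|\le w,\ v_j>w^{-q}\}.
\]
The first lemma shows that $q$ large scales are not enough to fit a spike. Its test vector is similar in spirit to the interpolating vectors of Ortelli and van de Geer (2021).

\begin{lemma}\label{lem:few}
If $|K|\le q$, there is $\gamma\in\R^N$ with $\|e_t-D^\top\gamma\|^2+\sum_jv_j^2\gamma_j^2\le C/w$.
\end{lemma}

\begin{proof}
Enlarge $K$ to a set of exactly $q$ integers in $[t-w,t+w]$. Let $\varphi$ be the polynomial of degree less than $q$ that interpolates $\psi(\cdot-t)$ on this set.

A divided difference of order $i$ at integer nodes is a convex combination of those at consecutive integers in the same range. This classical fact, due to Popoviciu, follows by inserting the missing integers $x$ one at a time, using
\[
(x_i-x_0)[x_0,\dots,x_i]=(x-x_0)[x_0,\dots,x_{i-1},x]+(x_i-x)[x_1,\dots,x_i,x].
\]
By \eqref{psi}, the $i$th coefficient in Newton's formula for $\varphi$ is therefore $O(w^{q-1-i})$. So $f=\psi(\cdot-t)-\varphi$ satisfies $|\nabla^if(s)|\le Cw^{q-1-i}$ for $i<q$ and $|s-t|\le2w$. Also $\nabla^qf=e_t$.

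Put $\chi_w(j)=\chi((j-t)/w)$ and $\gamma=f\chi_w$. The discrete Leibniz rule gives
\[
(D^\top\gamma)_s=\sum_{i=0}^q\binom qi\nabla^if(s)\,\nabla^{q-i}\chi_w(s-i).
\]
The term $i=q$ is $e_t$, since $\chi_w(t-q)=1$. The other terms are $O(1/w)$ and are supported on $O(w)$ points. Finally, $\gamma$ vanishes on $K$, so $\sum_jv_j^2\gamma_j^2\le Cw\cdot w^{-2q}w^{2q-2}=C/w$.
\end{proof}

\begin{lemma}\label{lem:many}
For $p\in\{1,2\}$ and every $\tau>0$, we have $\mu_\tau(|K|\ge q+p)\le Cw^Ce^{-\Lambda_p(\tau)/2}$.
\end{lemma}

\begin{proof}
We may assume $\tau<1$. Fix a set $J$ of $q+p$ indices in $[t-w,t+w]$. There are at most $(3w)^{q+p}$ such sets, so it suffices to bound $\mu_\tau(J\subset K)$.

Write $\det A_v=\det\{(A_v)_{J^cJ^c}\}\det\Sigma_v$, where the Schur complement satisfies
\[
a^\top\Sigma_va=\min\{g^\top A_vg:\ g_J=a\}.
\]
Both factors are nondecreasing in $v$, and the first does not depend on $v_J$. The event $J\subset K$ has prior probability at most $(\tau w^q)^{q+p}$, and on it $\Sigma_v\succeq\rho^{-1}w^{-2q}I$. Bound $W(\tau)$ from below by the FKG inequality under $P_\tau$. The contribution of the first factor cancels, and we obtain
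\[
\mu_\tau(J\subset K)\le Cw^C\tau^{q+p}\Big/\int\det(\Sigma_v)^{-1/2}dP_\tau.
\]
It remains to show that the last integral is at least $cw^{-C}h^{Lq^2/2}$.

Let $m=h/8$, so that $m\le N/4$. If $m<2w$, it is enough to note that $\Sigma_v\preceq CI$ on the event $\max_{j\in J}v_j\le1$, whose probability is at least $c$.

Suppose that $m\ge2w$. Since $\tau^2\le m^{-2q-1}$, \eqref{H2} shows that $\sum_{|j-t|\le m}v_j^2\le Cm^{1-2q}$ with probability at least $1/2$. On this event, the vectors $\gamma^{(i)}_j=(j-t)^i\chi((j-t)/m)$, $0\le i<q$, satisfy
\[
\gamma^{(i)\top}M_v\gamma^{(i)}=\|\nabla^q\gamma^{(i)}\|^2+\sum_jv_j^2(\gamma_j^{(i)})^2\le Cm^{2i+1-2q}.
\]
Add $p$ distinct unit vectors $e_j$ with $j\in J$, for which $e_j^\top M_ve_j\le C$. The determinant of the restrictions of these $q+p$ vectors to $J$ is, up to sign, a Vandermonde determinant at $q$ distinct integers. Its absolute value is thus at least one. Tensor the vectors with the standard basis of $\R^L$ and apply Hadamard's inequality to $\Sigma_v$. This gives $\det\Sigma_v\le C\prod_{i<q}m^{L(2i+1-2q)}=Cm^{-Lq^2}$, as required.
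\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed} (ii)]
By enlarging $C$, we may assume that $\tau$ is below a small constant. Take $w=\frac18\log(1/\tau)$. Then $2q\le w\le N/4$, and $32w\le\Lambda_p\le Cw$ for $\Lambda_p=\Lambda_p(\tau)$, $p=1,2$.

The posterior of $v$ is proportional to $e^{F/2}\mu_\tau$, and $0\le F\le\hat b^\top G\hat b$. Its normalizing constant is therefore at least one. Thus, for any event $\Omega$,
\begin{equation}\label{tilt}
\Pr(\Omega\mid y)\le\mu_\tau(\Omega)\sup_\Omega e^{F/2}.
\end{equation}

\textbf{Step 1: Levels.}
Choose data with $\hat b_t=x$ and $\hat b_s=0$ for $s\ne t$, where $\|x\|_t^2=u^2=\Lambda_1-C_2\log w$. For a large constant $C_2$, Lemma~\ref{lem:many} and \eqref{tilt} give $\Pr(|K|>q\mid y)\le1/w$. On $\{|K|\le q\}$, insert $g=\gamma\otimes G_tx$ in \eqref{dual}, with $\gamma$ from Lemma~\ref{lem:few}. This gives $F\le Cu^2/w$. Hence $\E[F\mid y]\le Cu^2/w\le C$, and
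\[
u\,\|\E[r_t\mid y]\|_t\ge\E[\hat b^\top Gr\mid y]=u^2-\E[F\mid y]\ge u^2-C.
\]
It follows that $\Bl\ge u^2-C$.

\textbf{Step 2: Differences.}
Let $q=1$ and $\rho=1$, so that $G=I$. Choose $\hat b_t=x$, $\hat b_{t+1}=-x$ and all other $\hat b_s=0$, where $2\|x\|^2=u^2=\Lambda_2-C_2\log w$. Then $\hat b=D^\top e_t\otimes x$. Inserting $g=(e_t-\zeta)\otimes x$ in \eqref{dual} gives
\[
F\le\frac{u^2}2\Big\{\|D^\top\zeta\|^2+\sum_jv_j^2(e_t-\zeta)_j^2\Big\}\qquad\text{for every }\zeta\in\R^N.
\]
If $t\notin K$, take $\zeta=0$. If $K=\{t\}$, take $\zeta=\chi_w$. In both cases $F\le Cu^2/w\le C$. If $K=\{t,j\}$, take $\zeta=\chi_w$ but set it to zero strictly on the side of $t$ that contains $j$. Then $F\le u^2/2+C$.

Since $\Lambda_2\le3\Lambda_1/2$, Lemma~\ref{lem:many} and \eqref{tilt} yield, for large $C_2$ and small $\tau$,
\[
\Pr(|K|=2\mid y)\le Cw^Ce^{-\Lambda_1/8}\le1/w,\qquad\Pr(|K|\ge3\mid y)\le1/w.
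\]
Again $\E[F\mid y]\le C$, so $x^\top\E[r_t-r_{t+1}\mid y]\ge u^2-C$. As $\|x\|=u/\sqrt2$, we conclude that $\Bd\ge2u^2-C$.
\end{proof}

Next, we integrate over the global parameter.

\begin{proof}[Proof of Proposition~\ref{prop:random}]
\textbf{Step 1: The marginal likelihood at $\hat b=0$.}
Put $W(0)=\det(A_0)^{-1/2}$, so that $W(\tau)\le W(0)$. The integer $m=T$ is always anchored. Hence Lemma~\ref{lem:anchor} gives
\[
\log\frac{\det A_v}{\det A_0}\le\sum_jv_j^2{\rm tr}(A_0^{-1}\Gamma_j)\le CT^{2q-1}\tau^2\sum_j\lambda_j^2.
\]
By \eqref{H2},
\begin{equation}\label{Wlow}
W(\tau)\ge cW(0)\qquad\text{for }\tau\le\tau_T.
\end{equation}

For a bound in the other direction, let $d=q+Lq+4$ and $m=N/(8d)$. For large $T$, choose integers $t_1,\dots,t_d$ such that the vectors $\gamma^{(l)}=\chi((\cdot-t_l)/m)$ have supports in $[1,N]$ that are more than $q$ apart. Let $U$ have columns $\gamma^{(l)}\otimes e_1$. Then $U^\top A_vU$ is diagonal for every $v$, and the diagonal entries of $U^\top A_0U$ are $O(m^{1-2q})$. Since $A_v\succeq A_0$ and Schur complements are monotone,
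\[
\frac{\det A_v}{\det A_0}\ge\frac{\det(U^\top A_vU)}{\det(U^\top A_0U)}\ge\prod_{l=1}^d\Big(cm^{2q-1}\tau^2\max_{|j-t_l|\le m/2}\lambda_j^2\Big).
\]
The factors are independent under the prior. Thus \eqref{H2} gives, for large $T$,
\begin{equation}\label{Wup}
W(\tau)\le CW(0)\min\{1,(\tau_T/\tau)^d\}.
\end{equation}

\textbf{Step 2: Upper bounds.}
For general data, the marginal likelihood of $\tau$ is proportional to $W(\tau)\int e^{-\cQ/2}d\mu_\tau$. If $\tau'>\tau$, then
\[
\frac{d\mu_{\tau'}}{d\mu_\tau}\propto\prod_j\frac{\tau^2+v_j^2}{\tau'^2+v_j^2}
\]
is bounded and nondecreasing in $v$, and so is $e^{-\cQ/2}$. By the FKG inequality under $\mu_\tau$, the integral $\int e^{-\cQ/2}d\mu_\tau$ is nondecreasing in $\tau$.

For $0<x\le1/2$, compare the posterior masses of $(0,x\tau_T]$ and $[\tau_T/2,\tau_T]$. This monotonicity and \eqref{Wlow} give $\Pr(\tau\le x\tau_T\mid y)\le Cx$. Therefore, for every $y$,
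\[
\E[\log(1/\bar\tau)\mid y]\le\log(1/\tau_T)+C.
\]
Now average \eqref{upper} over the posterior of $\tau$, using $h\le T$ and the concavity of the logarithm. We obtain
\[
\E[S_\cI\mid y]\le\Lambda_p(\tau_T)+C\log\log T,\qquad\Lambda_p(\tau_T)=\{(q+p)(2q+1)+Lq^2\}\log T.
\]
The choices $p=1$ and $p=q+1$ give the upper bounds.

\textbf{Step 3: Lower bounds.}
We may assume that $T$ is large. At $\hat b=0$, the posterior of $v$ is the mixture $\mu$ of the $\mu_\tau$ with weights proportional to $W(\tau)p_1(\tau)$. By \eqref{Wlow} and \eqref{Wup}, the mixing density is at most $C\tau_T^{-1}\min\{1,(\tau_T/\tau)^d\}$. For $p\le2$, the definition of $\Lambda_p$ gives
\[
e^{-\Lambda_p(\tau)/2}\le e^{-\Lambda_p(\tau_T)/2}\max(1,\tau/\tau_T)^{d-2}.
\]
Integrating Lemma~\ref{lem:many} therefore yields $\mu(|K|\ge q+p)\le Cw^Ce^{-\Lambda_p(\tau_T)/2}$. For general data, the posterior of $v$ is proportional to $e^{F/2}\mu$. These are the only two properties of $\mu_\tau$ used in the proof of Proposition~\ref{prop:fixed}~(ii). That proof thus applies with $\mu$ and $\tau_T$ in place of $\mu_\tau$ and $\tau$.
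\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
Let $S=\sum_{t=1}^T\|r_t(v)\|_t^2=\hat\delta^\top A_v^{-1}A_0A_v^{-1}\hat\delta$.

\textbf{Step 1: The total residual for fixed $\sigma$.}
Let $\sigma=1$ and $\tau\sim C^+(0,1)$. For $\tau\ge1$, \eqref{upper} gives $\E[S\mid\tau,y]\le CT$. For $\tau\le1$, apply Lemma~\ref{lem:move} with $\cI=\{1,\dots,T\}$ and $R^2=2C_1$. Here $H_J=\det(I+M_0)/\det M_0\le(1+4^q)^N$, because $\det M_0$ is a positive integer. Hence
\[
\int e^{S/4}\cL\,dP_\tau\le C^T\int\cL\,dP_{\tau'}\qquad(\tau\le1\le\tau'\le2).
\]
Integrating over the priors of $\tau$ and $\tau'$ gives $\E[e^{S/4}1_{\{\tau\le1\}}\mid y]\le C^T$. By Jensen's inequality, $\E[S1_{\{\tau\le1\}}\mid y]\le4\log(1+C^T)$. After rescaling, we have shown that $\E[S/\sigma^2\mid\sigma,y]\le CT$ for all $\sigma$ and $y$.

\textbf{Step 2: The posterior of $\sigma$.}
Put $\theta=\log\sigma$, $x_j=\sigma v_j$ and $s_0={\rm RSS}+2b_\sigma$. The posterior density of $(\theta,\tau,x)$ is proportional to
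\[
\sigma^{-\nu-2a_\sigma}e^{-s_0/(2\sigma^2)}\ \phi\Big(\hat\delta;\ \sigma^2A_0+\sum_jx_j^2\Gamma_j\Big)\ p_1(\tau)\prod_jp_{\sigma\tau}(x_j),
\]
where $\phi(\cdot;A)$ is the $N(0,A)$ density. Differentiate its logarithm in $\theta$. The Gaussian determinant contributes a nonpositive term, the Gaussian exponent contributes $S/\sigma^2$, and each $p_{\sigma\tau}(x_j)$ contributes at most one. The derivative is bounded in $(\tau,x)$, locally uniformly in $\theta$, so we may differentiate under the integral. By Step~1, the marginal posterior density $\varpi$ of $\theta$ satisfies
\[
(\log\varpi)'(\theta)\le-(\nu-CT)+s_0e^{-2\theta}.
\]
The right-hand side is the logarithmic derivative of the density of $\theta$ when $\sigma^2\sim{\rm IG}((\nu-CT)/2,s_0/2)$. The ratio of $\varpi$ to that density is thus nonincreasing. Hence $\E[\sigma^2\mid y]\le s_0/(\nu-CT-2)$ whenever the denominator is positive.

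By Jensen's inequality, the left-hand side in the proposition is at most $\Bl\,\E[\sigma^2\mid y]$, with $\Bl$ as in Proposition~\ref{prop:random}. This proves the result.
\end{proof}

Finally, we treat a diverging jump.

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Let $\sigma=1$, $\ell=\ell_\tau$, $Z=\|z_t\|$ and $\xi=\Phi_t\delta_t-z_t$. Let $\pi_s$ be the marginal prior density of $\delta_s$. Under $\Pi^\circ$, the vector $\eta=\delta-\hat\delta$ has density proportional to
\begin{equation}\label{flat}
\phi(\eta;A_0)\prod_{s\ne t}\pi_s(\hat\delta_s+\eta_s).
\end{equation}
This function is integrable and does not involve $\hat\delta_t$, and $\xi=\Phi_t\eta_t$.

\textbf{Step 1: Comparison of the two posteriors.}
With $a=\|\delta_t\|_t$, we have $\pi_t(\delta_t)\propto\int_0^\infty x^{-L}e^{-a^2/(2x^2)}(\tau^2+x^2)^{-1}dx$. Since $x^{-2}-x^{-4}\le(\tau^2+x^2)^{-1}\le x^{-2}$, this equals a constant times $a^{-L-1}\{1+O(a^{-2})\}$. Thus the posterior law of $\xi$ is proportional to $\omega(\xi)\Pi^\circ(d\xi)$, where, for $Z\ge C$,
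\begin{equation}\label{omega}
\omega(\xi)=1-(L+1)\frac{z_t^\top\xi}{Z^2}+O\Big(\frac{1+\|\xi\|^2}{Z^2}\Big)\qquad\text{on }\Omega=\{\|\xi\|\le Z/2\}.
\end{equation}

\textbf{Step 2: Moments.}
Given $v$, the vector $\xi$ is Gaussian with mean $-\Phi_t(\Delta r)_t$, and its covariance has trace at most $C$. By \eqref{third}, $\E[\|\xi\|^3\mid y]\le C\ell^{3/2}$ for every $y$. For all large $R$, the ball $\|\xi\|\le R$ therefore has posterior probability at least $1/2$ for every $y$. Let $Z\to\infty$ with $\hat\delta_{-t}$ fixed. By \eqref{omega}, $\omega\to1$ uniformly on this ball. Hence the third moment of $\|\xi\|$ under $\Pi^\circ$, conditional on the ball, is at most $2C\ell^{3/2}$. Letting $R\to\infty$ gives $\E^\circ\|\xi\|^3\le C\ell^{3/2}$, where $\E^\circ$ is expectation under $\Pi^\circ$. This proves the bound on $\beta_t$ and $V_t$.

\textbf{Step 3: Proof of (i).}
Let $C_3$ be a large constant. If $Z\le C_3\ell^{1/2}$, Step~2 bounds the left-hand side by $C(\ell^{1/2}+\ell/Z)=O(\ell^{3/2}/Z^2)$. Suppose that $Z>C_3\ell^{1/2}$. Under either posterior, the expectation of $\|\xi\|^i1_{\Omega^c}$ is $O(\ell^{3/2}Z^{i-3})$ for $i=0,1,2$. Together with \eqref{omega}, this gives
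\begin{align*}
\E[\xi\mid y]&=\E^\circ[\xi\omega1_\Omega]/\E^\circ[\omega1_\Omega]+O(\ell^{3/2}/Z^2),\\
\E^\circ[\xi\omega1_\Omega]&=\beta_t-(L+1)(V_t+\beta_t\beta_t^\top)z_t/Z^2+O(\ell^{3/2}/Z^2),\\
\E^\circ[\omega1_\Omega]&=1-(L+1)\beta_t^\top z_t/Z^2+O(\ell/Z^2).
\end{align*}
The last quantity is at least $1/2$ when $C_3$ is large. Expanding the ratio proves (i).

\textbf{Step 4: Proof of (ii).}
Let $f^\circ$ be the convolution of $\prod_{s\ne t}\pi_s$ with $N(0,(A_0)_{-t,-t})$. It is a positive, real analytic probability density. Differentiating the convolution gives Tweedie's formula, $\E^\circ\eta_{-t}=(A_0)_{-t,-t}\,{\rm grad}\log f^\circ(\hat\delta_{-t})$. By Gaussian conditioning in \eqref{flat},
\[
\beta_t=\Phi_t(A_0)_{t,-t}\,{\rm grad}\log f^\circ(\hat\delta_{-t}).
\]
Since $N\ge2$, there is $j\in\{t-1,t+1\}\cap[1,N]$. The products $D_{ts}D_{js}$ are all nonpositive, and at least one is negative. Hence $(A_0)_{tj}=\sum_sD_{ts}D_{js}G_s^{-1}$ is negative definite, and $(A_0)_{t,-t}\ne0$. Suppose that $\beta_t$ vanished on a set of positive measure. As $\Phi_t$ is injective, analyticity would force the derivative of $f^\circ$ in some fixed nonzero direction to vanish everywhere. This is impossible for a probability density.
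\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Banerjee, S. (2022). Horseshoe shrinkage methods for Bayesian fusion estimation. \emph{Computational Statistics \& Data Analysis} 174. arXiv:2102.07378.

Bhadra, D. and N. G. Polson (2026). Horseshoe priors for spatial small area estimation: regular variation, tail robustness, and deep learning. arXiv:2606.30659.

Carvalho, C. M., N. G. Polson, and J. G. Scott (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.

Dawid, A. P. (1973). Posterior expectations for large observations. \emph{Biometrika} 60, 664--667.

Faulkner, J. R. and V. N. Minin (2018). Locally adaptive smoothing with Markov random fields and shrinkage priors. \emph{Bayesian Analysis} 13, 225--252.

Fortuin, C. M., P. W. Kasteleyn, and J. Ginibre (1971). Correlation inequalities on some partially ordered sets. \emph{Communications in Mathematical Physics} 22, 89--103.

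He, V. X. and M. P. Wand (2024). The grouped horseshoe distribution and its statistical properties. arXiv:2407.11423.

Johnstone, I. M. and B. W. Silverman (2004). Needles and straw in haystacks: empirical Bayes estimates of possibly sparse sequences. \emph{Annals of Statistics} 32, 1594--1649.

Karlin, S. and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \emph{Journal of Multivariate Analysis} 10, 467--498.

Kowal, D. R., D. S. Matteson, and D. Ruppert (2019). Dynamic shrinkage processes. \emph{Journal of the Royal Statistical Society, Series B} 81, 781--804.

Kulkarni, R., A. DasGupta, and B. Vidakovic (2026). Horseshoe-type shrinkage from ratio-generated priors. arXiv:2611.33330.

Mascaretti, A. and D. R. Kowal (2026). Graph-dependent shrinkage priors for Bayesian trend filtering. arXiv:2608.23802.

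O'Hagan, A. (1979). On outlier rejection phenomena in Bayes inference. \emph{Journal of the Royal Statistical Society, Series B} 41, 358--367.

Okano, R., Y. Hamura, K. Irie, and S. Sugasawa (2022). Locally adaptive Bayesian isotonic regression using half shrinkage priors. arXiv:2208.05121.

Ortelli, F. and S. van de Geer (2021). Prediction bounds for higher order total variation regularized least squares. \emph{Annals of Statistics} 49, 2755--2773.

Song, Q. and G. Cheng (2020). Bayesian fusion estimation via $t$ shrinkage. \emph{Sankhy\=a A} 82. arXiv:1812.10594.

Tibshirani, R. J. (2022). Divided differences, falling factorials, and discrete splines. \emph{Foundations and Trends in Machine Learning} 15, 694--846.

van der Pas, S. L., B. J. K. Kleijn, and A. W. van der Vaart (2014). The horseshoe estimator: posterior concentration around nearly black vectors. \emph{Electronic Journal of Statistics} 8, 2585--2618.

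Wakayama, T. and S. Sugasawa (2024). Functional horseshoe smoothing for functional trend estimation. \emph{Statistica Sinica} 34, 1585--1602. Proposition numbers refer to arXiv:2204.09898.

\endgroup
\end{document}
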